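\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\dist{{\rm dist}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of distributed $n$-player approachability\\ under private randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauso and Notarstefano proved that players who average rewards over time and over a network, and who follow Blackwell's approachability principle, approach a convex target. Their estimates give the single-player rate $t^{-1/2}$. We study how far this rate can be improved when the players randomize independently and the adversaries may collude. For targets with an inner rolling ball, and under their network assumptions, the expected distance is $O(t^{-3/4}+(nt)^{-1/2})$ uniformly in the number $n$ of players. On a cycle, there is a game in which no strategy for this process does better. For every nonempty core we construct a game in which all strategies that follow the principle have the same worst-case error, up to absolute constants, and we compute its order on every vertex-transitive network. On networks of bounded degree, this error is at least of order $(\log\log t)/t$. For polytopes of dimension at least two, there are also games in which no network improves on $t^{-1/2}$.
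\end{abstract}

\section{Introduction}

We ask how fast the doubly averaging process of Bauso and Notarstefano \cite{BN} can reach its target. In that process, each of $n$ players averages past allocations with neighbors and then adds a reward obtained in a game against an adversary. If all players follow Blackwell's approachability principle, their allocations approach a given convex set $X$. The estimates in \cite{BN} give an expected distance of order $t^{-1/2}$ after $t$ rounds. A player who never communicates has the same guarantee.

\noindent{\bf Motivations.} Part of the error comes from the players' own mixed actions. When these are drawn privately, averaging with neighbors should cancel the noise. However, the principle may allow an adversary to keep the fluctuations of one sign and undo those of the other. The network spreads what is kept, and the noise becomes a bias. When $X$ is the core of a game with transferable utilities (TU game), this bias holds the allocations away from the core. We quantify both effects.

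\noindent{\bf Highlights of contributions.} All results concern expected errors in the process of \cite{BN}, with weights fixed in advance and independent draws by the players. They involve two quantities that depend only on the network: a variance $V_i(t)$ and the mean $H_i(t)$ of a reflected scalar recursion.

(i) Under the principle, the distance from a target with an inner rolling ball is $O((H_i(t)+\log t)/t)$. The excess of any coalition that the players protect whenever it complains is $O(H_i(t)/t)$ (Theorem~\ref{thm:upper}). For every nonempty core there is a game in which \emph{every} strategy that follows the principle has worst-case error of order $H_i(t)/t$ (Theorem~\ref{thm:lower}). For unrestricted strategies that observe the adversaries' actions, $\sqrt{V_i(t)}$ takes the place of $H_i(t)$ (Theorem~\ref{thm:all}).

(ii) We bound $H_i(t)$ from both sides on arbitrary time-varying networks. The bounds agree up to absolute constants on every vertex-transitive network (Theorem~\ref{thm:height}).

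(iii) We find the order of $H_i(t)$ on the worst network allowed in \cite{BN}, in all its parameters, and on the best network of degree $d$ when $n$ is a power of $d$ (Theorems~\ref{thm:worst} and~\ref{thm:best}).

The upper bounds need a restriction such as those in (i), because colluding adversaries can exploit a corner of $X$ on any network (Proposition~\ref{prop:corner}).

\noindent{\bf Related literature.} The principle and the rate $t^{-1/2}$ are due to Blackwell \cite{B56}. Lehrer \cite{L02} applied them to allocation processes, and Mannor and Perchet \cite{MP13} studied faster rates for a single player. In decentralized learning, the benefit of averaging independent noise is measured by variances similar to $V_i(t)$ \cite{VHJ}. We know of no earlier result of this kind for approachability.

Our reflected recursion is Hammersley's harness \cite{H67} with a wall. Ferrari, Fontes, Niederhauser and Vachkovskaia \cite{FFNV} studied it on lattices with fixed weights, where its growth is called entropic repulsion. The allocation problem requires finite, time-varying networks and constants that do not depend on them. Lemma~\ref{lem:gain} extends the one-step Jensen argument of \cite[Section 3]{FFNV} to nested time scales. Our upper bound combines the doubly exponential scales of chaining \cite{T14} with an optimal stopping representation. A representation of this type is used for sandpiles in \cite{BPS}. We also rely on a variance estimate from \cite{NOOT}.

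Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} evaluates them on four networks, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\noindent{\bf Notation.} The transpose is $x'$, the Euclidean norm is $\|x\|$, and $P_X[x]$ is the projection on $X$. The positive part $x^+$ and inequalities between vectors are taken entrywise, and $\one$ is the vector of ones. A \emph{fair sign} is uniform on $\{-1,1\}$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$. Logarithms are natural.

\section{Distributed reward allocation with random actions}
\label{sec:model}

The players form the set $N=\{1,\ldots,n\}$, and the target $X\subset\real^D$ is nonempty, compact and convex. As in \cite{BN}, for $t\ge0$,
\begin{equation}\label{dyn}
\hat x_i(t+1)=\frac{t}{t+1}w_i(t)+\frac1{t+1}x_i(t+1),\qquad
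w_i(t)=\sum_{j=1}^n a^i_j(t)\hat x_j(t).
\end{equation}
A \emph{network} is a deterministic sequence of row-stochastic matrices $A(t)=[a^i_j(t)]$. For convenience we index it by all integers; matrices with negative index do not affect \eqref{dyn}.

Rewards come from a finite game $\phi:S_1\times S_2\to\real^D$. In round $t+1$, each player $i$ chooses a mixed action $p_i(t+1)$ on the basis of the past. The adversaries then choose actions $\kappa_i(t+1)\in S_2$. They know the past and all mixed actions, and they may share randomness. Finally, the players draw $\sigma_i(t+1)\sim p_i(t+1)$ \emph{independently of each other} and receive $x_i(t+1)=\phi(\sigma_i(t+1),\kappa_i(t+1))$. This independence is not needed in \cite{BN}, but our upper bounds rely on it. We extend $\phi$ linearly to mixed actions and put $M=\max\{\|\phi(\sigma,\kappa)-x\|:\sigma\in S_1,\ \kappa\in S_2,\ x\in X\}$.

{\bf Problem.} Find the order of $\E\,\dist(\hat x_i(t),X)$ against the worst adversaries, as a function of $t$ and of the network.

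Let $\Pi^0_t=I$ and $\Pi_t^s=A(t-1)\cdots A(t-s)$. Iterating \eqref{dyn} gives
\begin{equation}\label{kernel}
t\,\hat x_i(t)=\sum_{s=0}^{t-1}\sum_{j=1}^n[\Pi_t^s]_{ij}\,x_j(t-s).
\end{equation}
We call $s$ the \emph{age} of a reward, and define
\[
q_{i,t}(s)=\sum_{j=1}^n[\Pi^s_t]_{ij}^2,\qquad V_i(t)=\sum_{s=0}^{t-1}q_{i,t}(s).
\]
For $t\ge1$ we have $V_i(t)\ge\max\{1,t/n\}$.

\subsection{Motivations}

In a TU game with coalition values $\eta_S$ one has $D=n$. The excess of a coalition $S$ at an allocation $x$ is $g_S(x)=\eta_S-\sum_{j\in S}[x]_j$, and $S$ complains when its excess is positive. The core consists of the allocations with $g_N(x)=0$ at which no coalition complains. Every core therefore lies in a hyperplane, which is the only property of cores that Theorem~\ref{thm:lower} uses. For other targets, $D$ and $n$ are unrelated.

\subsection{Main assumptions}

Each result states which of the following assumptions it uses. The first two are the network assumptions of \cite{BN}.

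\begin{assumption}\label{as:weights}
All $A(t)$ are doubly stochastic and have positive diagonal, and their positive entries are at least $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:graph}
For some integer $Q\ge1$ and every integer $l$, the links with positive weight in $A(lQ),\ldots,A(lQ+Q-1)$ form a strongly connected graph.
\end{assumption}

A sequence that satisfies them for $t\ge0$ extends to negative times by repeating its first $Q$ matrices. The next assumption is the approachability principle.

\begin{assumption}\label{as:app}
For all $i\in N$, $t\ge0$ and $\kappa\in S_2$,
\[
\big(w_i(t)-P_X[w_i(t)]\big)'\big(\phi(p_i(t+1),\kappa)-P_X[w_i(t)]\big)\le0.
\]
\end{assumption}

The arXiv version of \cite{BN} has a fixed negative number on the right. That inequality cannot hold when $w_i(t)\in X$, and the proofs of the approachability theorems there use only the form above.

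The last assumption applies the principle to one affine function $g$, such as an excess. When $D=1$, Assumption~\ref{as:app} implies it for both inequalities that define the interval $X$.

\begin{assumption}\label{as:coal}
For all $i\in N$ and $t\ge1$, if $g(w_i(t))>0$, then $g(\phi(p_i(t+1),\kappa))\le0$ for all $\kappa\in S_2$.
\end{assumption}

We call $X$ \emph{$r$-smooth}, with $r>0$, if it is the sum of a compact convex set $K$ and the closed ball of radius $r$ about the origin. This is the inner rolling ball condition.

\section{Main results}
\label{sec:results}

We first bound the error by a scalar recursion, then show that adversaries can force this bound, and finally determine the order of the recursion.

\subsection{Approachability and a process with a wall}

Let $\epsilon_i(t)$ be independent fair signs, and define
\begin{equation}\label{wall}
h(0)=0,\qquad h(t+1)=\big(A(t)h(t)+\epsilon(t+1)\big)^+,\qquad H_i(t)=\E\,h_i(t).
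\end{equation}
Note that $H_i(t)\ge1/2$ for $t\ge1$. The first lemma says that \eqref{wall} controls every process with no upward drift above a fixed level, even when its noise is chosen adaptively.

\begin{lemma}\label{lem:compare}
Let $\zeta(t)\in[-1,1]^n$ be adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, let the entries of $\zeta(t+1)$ be independent with mean zero. Let $c\ge0$ and $\beta(t)\ge0$ be deterministic. If $y(0)=0$ and
\begin{equation}\label{onestep}
y_i(t+1)\le\max\{[A(t)y(t)]_i,\,c\}+\beta(t)+2c\,\zeta_i(t+1)
\end{equation}
for all $i$ and $t\ge0$, then $\E\,y_i(t)^+\le4cH_i(t)+\sum_{s=0}^{t-1}\beta(s)$ for $t\ge1$.
\end{lemma}

\begin{theorem}\label{thm:upper}
The following bounds hold on every network, against all adversaries, for all $i$ and $t\ge1$.

(i) If $X$ is $r$-smooth and Assumption~\ref{as:app} holds, then
\[
t\,\E\,\dist(\hat x_i(t),X)\le4MH_i(t)+\frac{M^2}{2r}\log(et).
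\]

(ii) If Assumption~\ref{as:coal} holds and $M_g=\max_{\sigma,\kappa}|g(\phi(\sigma,\kappa))|$, then
\[
t\,\E\,g(\hat x_i(t))^+\le4M_gH_i(t).
\]
\end{theorem}

\subsection{Adversarial disturbance}

The term $H_i(t)$ cannot be reduced on any network. For a core, this remains true whichever way the players implement the principle.

\begin{theorem}\label{thm:lower}
For every $X$ there is a $4\times4$ game, with $M\le2+{\rm diam}\,X$, that has the following properties on every network.

(i) There are strategies that satisfy Assumption~\ref{as:app} and against which the adversaries can force
\[
\E\,\dist(\hat x_i(t),X)\ge\frac{H_i(t)}{3t}\qquad\text{for all $i$ and $t\ge1$.}
\]

(ii) If $X$ lies in a hyperplane, and in particular if it is a core, they can force this against all strategies that satisfy Assumption~\ref{as:app}. Against such strategies they cannot force more than $16H_i(t)/t$.
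\end{theorem}

The next result gives the benchmark for players who keep the dynamics \eqref{dyn} but are free to choose their actions in another way.

\begin{theorem}\label{thm:all}
(i) For every $X$ there is a $2\times2$ game in which Assumption~\ref{as:app} can be met and in which, on every network and against all strategies, the adversaries can force $t\,\E\,\dist(\hat x_i(t),X)\ge\sqrt{V_i(t)/12}$ for all $i$ and $t\ge1$.

(ii) In any game, suppose that each player $i$ observes $\kappa_i$, and that the players run a second copy of \eqref{dyn} with rewards $\phi(p_i,\kappa_i)$. If the space averages of this copy replace $w_i(t)$ in Assumptions~\ref{as:app} and~\ref{as:coal}, then Theorem~\ref{thm:upper} holds for the actual allocations with $\sqrt{V_i(t)}$ in place of $H_i(t)$.
\end{theorem}

Smoothness cannot be dropped from Theorem~\ref{thm:upper}(i). The reason is that the classical lower bound for prediction with two experts \cite{CL06} can be placed at a corner.

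\begin{proposition}\label{prop:corner}
Let $X$ be a polytope of dimension at least two. There are a constant $c_X>0$ and a $2\times2$ game in which Assumption~\ref{as:app} can be met, such that on every network and against all strategies the adversaries can force $\E\,\dist(\hat x_i(t),X)\ge c_X/\sqrt t$.
\end{proposition}

\subsection{Dependence on the network}

For integers $0\le a\le b$ and a budget $\theta>0$, define
\[
\gamma_{i,t}(a,b;\theta)=\max\Big\{\sum_{a\le s<b}\sum_j[\Pi_t^s]_{ij}u_j(s)\ :\ 0\le u_j(s)\le1,\ \sum_{s,j}u_j(s)^2\le\theta\Big\}.
\]
This is the largest response of \eqref{kernel} to a bounded input of energy at most $\theta$ whose ages lie in $[a,b)$. Let $\underline\gamma$ and $\overline\gamma$ be its infimum and supremum over all players $i$ and all integers $t$. For a horizon $t\ge1$, put
\[
m_k=\big\lfloor 2t/2^{2^k}\big\rfloor,\qquad
\underline\Gamma(t)=\sum_{k\ge0}\underline\gamma(m_{k+1},m_k;2^k),\qquad
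\overline\Gamma(t)=\sum_{k\ge0}\overline\gamma(m_{k+1},m_k;2^k).
\]
The bands $[m_{k+1},m_k)$ partition the ages $[0,t)$. Younger bands receive larger budgets because they have more opportunities to produce a rare fluctuation before time $t$.

We call a network \emph{homogeneous} if, for each $s$, all rows of all the matrices $\Pi_t^s$ are permutations of one vector. In that case $\underline\Gamma=\overline\Gamma$, and we write $\Gamma$. This includes every \emph{vertex-transitive} network, meaning a constant matrix that is invariant under a transitive group of permutations of the players.

Two lemmas prepare the estimate of $H_i(t)$. The first collects known facts on sums of signs; parts (a) and (b) are versions of results in \cite{Hi93,MS90}. We prove it in the form we need.

\begin{lemma}\label{lem:signs}
Let $Z=\sum_lc_l\epsilon_l$ be a finite sum of independent fair signs with weights $c_l\ge0$, and let $\gamma=\max\{c'u:0\le u\le\one,\ \|u\|^2\le\theta\}$ with $\theta>0$. Then

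(a) $(\E|Z|^\theta)^{1/\theta}\le2\gamma$ if $\theta\ge2$ is an integer;

(b) $\Prob(Z\ge\gamma/2)\ge e^{-\theta/4}/144$;

(c) $\E Z^+\ge\|c\|/\sqrt{12}$.
\end{lemma}

Dropping the positive parts in \eqref{wall} and using (c) gives $H_i(t)\ge\sqrt{V_i(t)/12}$.

Let $h^{[m]}(T)$ be the value at time $T$ of the recursion \eqref{wall} started from zero at time $T-m$, with signs indexed by all integer times. Put $\mu(m)=\inf_{i,T}\E\,h_i^{[m]}(T)$. The recursion is monotone, so $\mu$ is nondecreasing. Also $\mu(0)=0$ and $H_i(t)\ge\mu(t)$. The second lemma shows that the gain from one band of ages is added to the height already produced by younger ages.

\begin{lemma}\label{lem:gain}
For integers $0\le a\le b$ and $J\ge e^{\theta/4}/2$,
\[
\mu(a+Jb)\ge\mu(a)+\underline\gamma(a,b;\theta)/578.
\]
\end{lemma}

\begin{theorem}\label{thm:height}
On every network, for all $i$ and $t\ge1$,
\[
\underline\Gamma(t)/1800\le H_i(t)\le60\,\overline\Gamma(t).
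\]
In particular, on every homogeneous network the worst-case error in Theorem~\ref{thm:lower}(ii) is $\asymp\Gamma(t)/t$.
\end{theorem}

The last two results identify the extreme networks.

\begin{theorem}\label{thm:worst}
Let $t\ge1$ and $\rho(t)=\min\{\sqrt t,\ (Qt/\alpha)^{1/4}+\sqrt{t/n}\}$. Under Assumptions~\ref{as:weights}--\ref{as:graph}, $H_i(t)\lesssim\rho(t)$. If also Assumption~\ref{as:app} holds and $X$ is $r$-smooth, then
\[
\E\,\dist(\hat x_i(t),X)\lesssim\Big(M+\frac{M^2}{r}\Big)\Big(\frac{(Q/\alpha)^{1/4}}{t^{3/4}}+\frac1{\sqrt{nt}}\Big).
\]
Conversely, for all $n\ge3$, $Q\ge1$ and $0<\alpha\le1/3$, there is a network on the cycle that satisfies Assumptions~\ref{as:weights}--\ref{as:graph} and has $\sqrt{V_i(t)}\gtrsim\rho(t)$ for all $i$ and $t$. On it, every strategy has worst-case error $\gtrsim\rho(t)/t$ in the game of Theorem~\ref{thm:all}(i).
\end{theorem}

\begin{theorem}\label{thm:best}
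Suppose that no row of any $A(t)$ has more than $d\ge2$ positive entries. Then, for all $i$ and $t\ge3$,
\[
H_i(t)\gtrsim1+\frac{\log\log t}{\log d}+\sqrt{\frac tn}.
\]
If $n=d^Q$, one such network satisfies Assumptions~\ref{as:weights}--\ref{as:graph} with $\alpha=1/d$, attains this order for all $t\ge3$, and has $V_i(t)\le2+t/n$.
\end{theorem}

With bounded degrees, the principle alone therefore never guarantees the rate $1/t$, however many players there are. The obstruction is present even when the variance $V_i(t)$ is bounded.

\section{Examples}
\label{sec:examples}

{\bf The cycle.} This is the topology simulated in \cite{BN}. With weights $1/3$ it is the network in the proof of Theorem~\ref{thm:worst} for $Q=1$, so $H_i(t)\asymp t^{1/4}+\sqrt{t/n}$. In the game of Theorem~\ref{thm:lower}(ii), accuracy $\delta$ takes order $\delta^{-4/3}+1/(n\delta^2)$ rounds. An isolated player needs order $\delta^{-2}$ rounds.

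{\bf A leader.} Let each player give weight $1/3$ to itself, $1/3$ to its successor on a cycle and $1/3$ to player~$1$, adding weights that coincide. Assumptions~\ref{as:weights}--\ref{as:graph} hold except for the column sums. Since $[A^s]_{i1}\ge1/3$ for $s\ge1$, we have $V_i(t)\ge t/9$. Hence the rate in Theorem~\ref{thm:worst} fails without double stochasticity.

{\bf Committees.} On a homogeneous network, the Cauchy--Schwarz inequality within and across bands gives
\[
\Gamma(t)^2\le V_i(t)\sum_{k:\,m_k\ge1}2^k\lesssim V_i(t)\log(2t).
\]
The ratio $H_i(t)/\sqrt{V_i(t)}$ can reach this limit. Take $t=n=m^2$ with $m\ge2$. Let $E$ average within disjoint groups of $m$ players, and put $A=(1-1/m)E+\one\one'/(mn)$. For $s\ge1$ we have $q_{i,t}(s)\le1/n+(1-1/m)^{2s}/m$, so $V_i(t)\le3$.

At each age $s<m$, a player's own group has weight at least $1/e$. The input $u=\sqrt{\log t}/m$ on that group gives $\underline\gamma(0,m;\log t)\ge\sqrt{\log t}/e$. Lemma~\ref{lem:gain} with $J=m$ yields $H_i(t)\gtrsim\sqrt{\log t}$. In the game of Theorem~\ref{thm:lower}(ii), the principle thus loses a factor of order $\sqrt{\log t}$ at this horizon against the strategy of Theorem~\ref{thm:all}(ii).

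{\bf Nested committees.} The sum in Theorem~\ref{thm:height} cannot be replaced by its largest term. Take $t=n=2^{2^L}$ with $L\ge1$. For $0\le k\le L$, let $E_k$ average within nested groups of size $2^km_k$. Put $\lambda_0=1$, $\lambda_{L+1}=0$ and $\lambda_k=1-1/m_k$ otherwise, and let $A=\sum_k(\lambda_k-\lambda_{k+1})E_k$. Then $A^s=\sum_k(\lambda_k^s-\lambda_{k+1}^s)E_k$ for $s\ge1$. Since $q_{i,t}(s)=[A^{2s}]_{ii}$,
\[
\sum_{1\le s<m_k}q_{i,t}(s)\le\sum_{l=0}^L2^{-l}\min\{1,m_k/m_l\}\le4\cdot2^{-k}.
\]
Each of the $L+1$ nonzero terms of $\Gamma(t)$ is therefore at most $3$. The input $u=1/m_k$ on a player's own group of level $k$ shows that each is at least $1/(2e)$. So $H_i(t)\asymp\log\log t$, and all time scales contribute comparably.

\section{Conclusions}
\label{sec:conc}

With private randomization and an $r$-smooth target, the process of \cite{BN} has rate $t^{-3/4}+(nt)^{-1/2}$ under its original network assumptions, and no better rate follows from them. On each individual network, the approachability principle has an unavoidable worst-case cost $H_i(t)/t$, whose order we have determined for homogeneous networks. We do not have a matching deterministic formula for all inhomogeneous networks. Our lower bounds concern the dynamics \eqref{dyn} and do not cover other ways of exchanging information.

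\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:compare}}

Let $h^\zeta$ solve \eqref{wall} with $\zeta$ in place of $\epsilon$. We claim that
\begin{equation}\label{pathwise}
y_i(t)\le c+\sum_{s=0}^{t-1}\beta(s)+2c\,h_i^\zeta(t).
\end{equation}
This is clear at $t=0$. If it holds at $t$, both entries of the maximum in \eqref{onestep} are at most $c+\sum_{s<t}\beta(s)+2c[A(t)h^\zeta(t)]_i$, so it holds at $t+1$.

Given the whole process $\zeta$, draw independent signs $\epsilon_i(t)$ with means $\zeta_i(t)$. For a nonempty finite set $I$ of pairs $(i,t)$,
\[
\E\prod_I\epsilon_i(t)=\E\prod_I\zeta_i(t)=0,
\]
as one sees by conditioning on $\mathcal F_{T-1}$, where $T$ is the last time in $I$. So, unconditionally, the signs are independent and fair.

By induction, $h_i(t)$ is a convex function of the inputs. Jensen's inequality conditional on $\zeta$ gives $\E\,h_i^\zeta(t)\le H_i(t)$. The lemma follows from \eqref{pathwise} and $c\le2cH_i(t)$.

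\subsection*{Proof of Theorem \ref{thm:upper}}

Let $\mathcal F_t$ contain everything that precedes the players' draws in round $t+1$, including the adversaries' actions in that round. Write $x=x_i(t+1)$, $\bar x=\E[x\mid\mathcal F_t]$ and $w=w_i(t)$. We verify \eqref{onestep}. In both parts the case distinction is $\mathcal F_t$-measurable, so the variables $\zeta_i(t+1)$ are conditionally independent and centered.

(i) The function $f_t(z)=\dist(z,tK)-tr$ is convex, and $f_t(z)^+=\dist(z,tX)$. Put $y_i(t)=f_t(t\hat x_i(t))$. Then $y_i(t+1)=f_{t+1}(tw+x)$ and $f_t(tw)\le[A(t)y(t)]_i$.

If $f_t(tw)\le0$, which includes $t=0$, then $y_i(t+1)\le f_t(tw)+f_1(x)\le M$. We take $\zeta_i(t+1)=0$.

Otherwise $w\notin X$. Let $R=t\|w-P_K[w]\|>tr$, and let $\nu$ be the unit vector along $w-P_K[w]$. Then $P_X[w]=P_K[w]+r\nu$. With $v=x-P_X[w]$,
\[
\dist(tw+x,(t+1)K)\le\|(R+r)\nu+v\|\le R+r+\nu'v+\frac{\|v\|^2}{2(R+r)}.
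\]
Assumption~\ref{as:app} gives $\nu'v\le\nu'(x-\bar x)$. Subtracting $(t+1)r$, we obtain
\[
y_i(t+1)\le f_t(tw)+\nu'(x-\bar x)+\frac{M^2}{2r(t+1)}.
\]
We take $\zeta_i(t+1)=\nu'(x-\bar x)/(2M)$. Lemma~\ref{lem:compare} now applies with $c=M$ and $\beta(t)=M^2/(2r(t+1))$.

(ii) Put $y_i(t)=t\,g(\hat x_i(t))$, so that $y_i(t+1)=[A(t)y(t)]_i+g(x)$. If $[A(t)y(t)]_i\le0$, then $y_i(t+1)\le M_g$. Otherwise $t\ge1$ and $g(w)>0$, so $g(x)\le g(x)-g(\bar x)$. The right side is centered and bounded by $2M_g$ in absolute value. Apply Lemma~\ref{lem:compare} with $c=M_g$ and $\beta=0$.

\subsection*{Proof of Theorem \ref{thm:lower}}

Fix a unit vector $\nu$, normal to a hyperplane containing $X$ if there is one. Let $x^*$ maximize $\nu'x$ on $X$. Take $S_1=S_2=\{-1,1\}^2$ and
\[
\phi(\sigma,\kappa)=x^*+\Big(\sigma^{(1)}\kappa^{(1)}+\frac{\sigma^{(2)}+\kappa^{(2)}}2\Big)\nu.
\]
Write $w=w_i(t)$ and $\lambda=w-P_X[w]$. The \emph{reference strategy} draws $\sigma^{(1)}$ as a fair sign. It plays $\sigma^{(2)}=-1$ if $\nu'\lambda>0$ and $\sigma^{(2)}=1$ otherwise. It satisfies Assumption~\ref{as:app}, because $\lambda'(x^*-P_X[w])\le0$ and $(\sigma^{(2)}+\kappa^{(2)})\nu'\lambda\le0$.

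By \eqref{kernel}, $t\hat x_i(t)=tx^*+y_i(t)\nu$ for scalars $y_i(t)$, with $y(0)=0$. The choice of $x^*$ gives $t\,\dist(\hat x_i(t),X)\ge y_i(t)^+$. Put $\omega_i=[A(t)y(t)]_i$.

We claim that player $i$ plays $\sigma^{(2)}=1$ whenever $\omega_i<0$. In that case $t\ge1$ and $w=x^*+\omega_i\nu/t$. For the reference strategy, the claim follows from
\[
0\le\|\lambda\|^2=\lambda'(x^*-P_X[w])+\omega_i\nu'\lambda/t\le\omega_i\nu'\lambda/t.
\]
In case (ii), $P_X[w]=x^*$. Assumption~\ref{as:app} with $\kappa^{(2)}=-1$, averaged over the two values of $\kappa^{(1)}$, says that the mean of $\sigma^{(2)}$ is at least $1$. This proves the claim for every strategy that satisfies the assumption.

Let each adversary play $\kappa^{(2)}=1$ and choose $\kappa^{(1)}$ so that $\sigma^{(1)}\kappa^{(1)}=1$ has conditional probability at least $1/2$. Using independent auxiliary coins to change some values $1$ into $-1$, we obtain independent fair signs $\epsilon_i(t+1)\le\sigma^{(1)}\kappa^{(1)}$.

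Suppose $y(t)\ge-\one$, as is true at $t=0$. Then $\omega_i\ge-1$, and the claim gives
\[
y_i(t+1)=\omega_i+\sigma^{(1)}\kappa^{(1)}+\frac{\sigma^{(2)}+1}2\ge\omega_i^++\epsilon_i(t+1)\ge-1.
\]
So these inequalities hold at all times. A second induction gives $y(t)+\one\ge h(t)$. Since also $y_i(t)\ge\epsilon_i(t)$ for $t\ge1$,
\[
\E\,y_i(t)^+\ge\max\{1/2,\ H_i(t)-1\}\ge H_i(t)/3.
\]

Finally, in case (ii) we have $t\,\dist(\hat x_i(t),X)=|y_i(t)|$ against any adversaries. Assumption~\ref{as:app} implies Assumption~\ref{as:coal} for both functions $g(x)=\pm\nu'(x-x^*)$, which have $M_g=2$. Theorem~\ref{thm:upper}(ii) gives $\E|y_i(t)|\le16H_i(t)$.

\subsection*{Proof of Theorem \ref{thm:all}}

(i) With $x^*$ and $\nu$ as above, take $S_1=S_2=\{-1,1\}$ and $\phi(\sigma,\kappa)=x^*+\sigma\kappa\nu$. The uniform mixed action satisfies Assumption~\ref{as:app}. If the adversaries play independent fair signs, the products $\sigma_i(t)\kappa_i(t)$ are independent fair signs under all strategies. Apply Lemma~\ref{lem:signs}(c) to \eqref{kernel}.

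(ii) Denote the second copy by $\tilde x$. The proof of Theorem~\ref{thm:upper} applies to it with $\zeta=0$, so \eqref{pathwise} gives
\[
t\,\dist(\tilde x_i(t),X)\le M+\frac{M^2}{2r}\log(et).
\]
The differences between realized and conditionally expected rewards are orthogonal in $L^2$ and have second moments at most $M^2$. By \eqref{kernel}, $t\,\E\|\hat x_i(t)-\tilde x_i(t)\|\le M\sqrt{V_i(t)}$. Add the two bounds and use $V_i(t)\ge1$. The argument for $g$ is the same, with $M_g$ in place of $M$ and no logarithmic term.

\subsection*{Proof of Proposition \ref{prop:corner}}

Take a vertex $x^*$ and two adjacent vertices $x^*+e_1$ and $x^*+e_2$. For $\sigma,\kappa\in\{1,2\}$, let $\phi(\sigma,\kappa)=x^*+e_\sigma$ if $\sigma=\kappa$, and $x^*-e_\sigma$ otherwise. Against any mixed action of the adversary, playing its more likely pure action gives an expected reward in $X$. By the minimax theorem, Assumption~\ref{as:app} can be met.

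In each round, let all adversaries play the outcome of one common fair coin. Write $t\hat x_i(t)=tx^*+z_1e_1+z_2e_2$. By \eqref{kernel}, $z_1-z_2$ is a sum of $t$ independent fair signs, and $\E(z_1+z_2)=0$. Hence
\[
\E\max\{-z_1,-z_2\}=\tfrac12\E|z_1-z_2|\ge\sqrt{t/12}.
\]
The two edges are faces of $X$. So there are affine functions $g_1,g_2$, nonpositive on $X$, with $g_l(\hat x_i(t))=-z_l/t$. The distance from $X$ is at least a positive constant times $\max\{g_1,g_2\}$, which proves the result.

\subsection*{Proof of Lemma \ref{lem:signs}}

(a) The $\theta$ largest weights have sum at most $\gamma$. Let $\tilde c$ be the vector of the remaining weights; we may assume it is nonzero. By Khintchine's inequality it contributes at most $\sqrt\theta\|\tilde c\|$ to the $L^\theta$ norm. If $u=\sqrt\theta\,\tilde c/\|\tilde c\|$ has entries at most $1$, then $\sqrt\theta\|\tilde c\|=\tilde c'u\le\gamma$. Otherwise $\sqrt\theta\|\tilde c\|<\theta\max_l\tilde c_l\le\gamma$.

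(b) and (c). Let $W$ be centered with $\E W^4\le3(\E W^2)^2$. H\"older's inequality gives $(\E|W|)^2\ge\E W^2/3$, so $(\E W^+)^2\ge\E W^2/12$. The Cauchy--Schwarz inequality then gives $\Prob(W\ge0)\ge1/12$. The moment condition is preserved by sums of independent centered variables. After centering, it holds for a sign of mean $m\in[0,1/2]$, whose kurtosis is $(1+3m^2)/(1-m^2)\le7/3$. Taking $W=Z$ proves (c).

For (b), let $u$ attain $\gamma$, and change the measure by the density $\prod_l(1+u_l\epsilon_l/2)$. The signs remain independent and have means $u_l/2$. Thus the event $Z\ge\gamma/2$ has new probability at least $1/12$. The density has second moment $\prod_l(1+u_l^2/4)\le e^{\theta/4}$, and the Cauchy--Schwarz inequality gives (b).

\subsection*{Proof of Lemma \ref{lem:gain}}

Fix $i$, $T$ and $m\ge0$. Dropping the positive parts in the last $b$ steps gives
\[
h^{[m+b]}(T)\ge\Pi_T^b\,h^{[m]}(T-b)+\sum_{s=0}^{b-1}\Pi_T^s\,\epsilon(T-s).
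\]
By monotonicity, also $h^{[m+b]}(T)\ge h^{[a]}(T)$.

Condition on the signs with ages in $[a,b)$, and put $Z=\sum_{a\le s<b}[\Pi_T^s\epsilon(T-s)]_i$. The vector $h^{[m]}(T-b)$ depends only on older signs, and $h^{[a]}(T)$ only on younger ones. The conditional mean of $h_i^{[m+b]}(T)$ is therefore at least both $\mu(m)+Z$ and $\mu(a)$. Since $\E Z=0$,
\[
\E\,h_i^{[m+b]}(T)\ge\mu(m)+\E\big(\mu(a)-\mu(m)-Z\big)^+.
\]

Put $\gamma=\underline\gamma(a,b;\theta)$ and $\pi=e^{-\theta/4}/144$. By symmetry and Lemma~\ref{lem:signs}(b), $\Prob(-Z\ge\gamma/2)\ge\pi$. Taking the infimum over $i$ and $T$ gives
\[
\mu(m+b)\ge\mu(m)+\pi\big(\mu(a)+\gamma/2-\mu(m)\big).
\]
Iterating $J$ times from $m=a$ yields $\mu(a+Jb)\ge\mu(a)+(1-(1-\pi)^J)\gamma/2$. Finally, $J\pi\ge1/288$ implies $1-(1-\pi)^J\ge1-e^{-1/288}\ge1/289$.

\subsection*{Proof of Theorem \ref{thm:height}}

Write $\underline\gamma_k$ and $\overline\gamma_k$ for the terms of the two sums. Note that $m_0=t$ and $m_{k+1}=\lfloor m_k/2^{2^k}\rfloor$.

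\emph{Lower bound.} For $k\ge1$, take $J=2^{2^{k-1}}-1$. Then $J\ge e^{2^k/4}/2$ and $m_{k+1}+Jm_k\le m_{k-1}$. Lemma~\ref{lem:gain} gives
\[
\underline\gamma_k\le578\big(\mu(m_{k-1})-\mu(m_{k+1})\big).
\]
The differences on the right sum to $\mu(m_0)+\mu(m_1)\le2\mu(t)$. Lemma~\ref{lem:gain} with $a=0$, $b=t$ and $\theta=J=1$ gives $\underline\gamma_0\le578\mu(t)$. Hence $\underline\Gamma(t)\le1734\mu(t)\le1800H_i(t)$.

\emph{Upper bound.} Let $Y$ be a Markov chain, independent of the signs, with $Y_0=i$ and $\Prob(Y_{s+1}=j\mid Y_s=l)=a^l_j(t-s-1)$. Its transition matrix from time $s$ to time $s+v$ is $\Pi_{t-s}^v$. Write $\E_Y$ for expectation over $Y$ with the signs held fixed. Put $\xi_s=\epsilon_{Y_s}(t-s)$ for $s<t$, and $\xi_s=0$ for $s\ge t$.

For fixed signs, $\tau=\min\{s:h_{Y_s}(t-s)=0\}\le t$ is a stopping time of $Y$. Iterating \eqref{wall} up to this time gives $h_i(t)=\E_Y\sum_{s<\tau}\xi_s$. Therefore
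\[
h_i(t)=\E_Y\sum_{s\ge0}\xi_s-\sum_{k\ge0}R_k,\qquad
R_k=\E_Y\sum_{\tau+m_{k+1}\le s<\tau+m_k}\xi_s.
\]
The first term has mean zero, so $H_i(t)\le\sum_k\E|R_k|$.

Fix $k$. Put $\ell=\max\{1,m_{k+1}-m_{k+2}\}$, and round $\tau$ up to the stopping time $\bar\tau=\ell\lceil\tau/\ell\rceil$. The range of summation in $R_k$ is $[\bar\tau+a,\bar\tau+b)$, where $a$ and $b$ are known at time $\bar\tau$ and satisfy $m_{k+2}\le a\le b\le m_k$. Define
\[
G(l,s;m)=\sum_{m_{k+2}\le v<\min\{m,t-s\}}\big[\Pi^v_{t-s}\,\epsilon(t-s-v)\big]_l,\qquad
G^*(l,s)=\max_{m\le m_k}|G(l,s;m)|.
\]
The strong Markov property gives $R_k=\E_Y[G(Y_{\bar\tau},\bar\tau;b)-G(Y_{\bar\tau},\bar\tau;a)]$. Since $G^*(l,s)=0$ for $s\ge t$,
\[
|R_k|\le2\,\E_Y\max_{s\in\mathcal S}G^*(Y_s,s),
\]
where $\mathcal S$ is the set of multiples of $\ell$ in $[0,t)$. This bound no longer involves $\tau$.

Put $\theta=2^{k+1}$. We have
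\[
\ell\ge\max\{1,m_{k+1}/2\}\ge\frac{m_{k+1}+1}{3}>\frac{2t}{3\cdot2^\theta}.
\]
Thus $|\mathcal S|\le\frac32\,2^\theta$ and $|\mathcal S|^{1/\theta}\le3$. For fixed $l$ and $s$, the process $m\mapsto G(l,s;m)$ has independent centered increments. By Doob's inequality and Lemma~\ref{lem:signs}(a), the $L^\theta$ norm of $G^*(l,s)$ is at most $4\overline\gamma(m_{k+2},m_k;\theta)$. Now condition on $Y$, which is independent of the signs, and bound the maximum over $\mathcal S$ by the $\ell_\theta$ norm. This gives
\[
\E|R_k|\le24\,\overline\gamma(m_{k+2},m_k;2^{k+1})\le24\big(\sqrt2\,\overline\gamma_k+\overline\gamma_{k+1}\big).
\]
For the last step, split the input between the two bands and divide its older part by $\sqrt2$. Summing over $k$ proves the bound, since $24(1+\sqrt2)<60$.

\subsection*{Proof of Theorem \ref{thm:worst}}

We begin with a general estimate. Suppose $q_{i,T}(s)\le1/n+\delta_s$ for all $i,T,s$, with $\delta_s\ge0$, and fix an integer $b\ge0$. Each age below $b$ contributes at most $1$ to $\overline\Gamma$. The Cauchy--Schwarz inequality for the other ages gives
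\begin{equation}\label{cs}
\overline\Gamma(t)\le b+\sum_{k:\,m_k\ge1}2^{k/2}\Big(\frac{m_k}n+\sum_{b\le s<m_k}\delta_s\Big)^{1/2}.
\end{equation}
Since $m_k\le2t/2^{2^k}$, we also have $\sum_k2^{k/2}m_k^c\lesssim t^c$ for $c\in\{1/4,1/2\}$. Taking $b=0$ and $\delta_s=1$ shows that $H_i(t)\lesssim\sqrt t$.

Next we use the following result from \cite[Lemmas 1, 3 and 4]{NOOT}. Let a probability vector $v$ be multiplied successively by matrices that satisfy Assumption~\ref{as:weights}. Then $U=\|v\|^2-1/n$ never increases. Over a block of steps whose union graph is strongly connected, $U$ decreases by at least
\[
\frac\alpha2\sum_{l=1}^{n-1}(v_{(l)}-v_{(l+1)})^2,
\]
where $v_{(1)}\ge\cdots\ge v_{(n)}$ are the entries at the start of the block. This applies to the rows of $\Pi_T^s$ as $s$ grows, because transposition and reversal of the order preserve the hypotheses.

We combine it with the usual Nash argument. Suppose $U>0$, and put $\Delta=v_{(1)}-v_{(n)}$. Since $\|v\|^2\le v_{(1)}$ and $v_{(n)}\le1/n$, we have $\Delta\ge U$. The number $l$ of entries above $v_{(n)}+\Delta/2$ is at most $2/\Delta$, and the first $l$ gaps sum to at least $\Delta/2$. Their squares therefore sum to at least $\Delta^3/8$. So each block reduces $U$ by at least $\alpha U^3/16$, and increases $U^{-2}$ by at least $\alpha/8$.

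Initially $U\le1$, and $s$ consecutive steps contain at least $(s+1)/Q-2$ complete blocks. It follows that
\[
q_{i,T}(s)\le\frac1n+\sqrt{\frac{8Q}{\alpha(s+1)}}.
\]
Now \eqref{cs} with $b=0$ and Theorem~\ref{thm:height} give $H_i(t)\lesssim\sqrt{t/n}+(Qt/\alpha)^{1/4}$. The bound on the distance follows from Theorem~\ref{thm:upper}(i) and $\log(et)\le4t^{1/4}$.

For the converse we use the network of \cite[Proposition 2]{NOOT}. When $Q$ divides the time, each player gives weight $\alpha$ to each neighbor on the cycle and keeps $1-2\alpha$. At other times the weight matrix is $I$. For $s<t$, row $i$ of $\Pi_t^s$ is the law, modulo $n$, of $i$ plus a centered walk of variance at most $2\alpha(t/Q+1)$. By Chebyshev's inequality, at least half of its mass lies on at most $4+4\sqrt{\alpha t/Q}$ players. Hence $q_{i,t}(s)\gtrsim1/(1+\sqrt{\alpha t/Q})$, and $V_i(t)\gtrsim\min\{t,\sqrt{Qt/\alpha}\}$. Together with $V_i(t)\ge t/n$, this gives $\sqrt{V_i(t)}\gtrsim\rho(t)$.

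\subsection*{Proof of Theorem \ref{thm:best}}

We already know that $H_i(t)\gtrsim\sqrt{V_i(t)}\gtrsim1+\sqrt{t/n}$. Lemma~\ref{lem:gain} with $a=0$, $b=J=\lfloor\sqrt t\rfloor$ and $\theta=\log t$ gives
\[
H_i(t)\gtrsim\underline\gamma(0,\lfloor\sqrt t\rfloor;\log t).
\]
Put $m=\lfloor\log\log t/\log d\rfloor\le\lfloor\sqrt t\rfloor$. A row of $\Pi_T^s$ has at most $d^s$ positive entries. The input equal to $1$ on these entries for all $s<m$ has energy at most $d^m\le\log t$ and response $m$. This proves the lower bound.

For $n=d^Q$, label the players by strings of $Q$ digits in base $d$. At time $t$, average uniformly over the $d$ players who agree outside position $t\bmod Q$. Assumptions~\ref{as:weights}--\ref{as:graph} hold with $\alpha=1/d$, and each row of $\Pi_T^s$ is uniform on $d^{\min\{s,Q\}}$ players. Thus $q_{i,T}(s)\le1/n+d^{-s}$, and $V_i(t)\le2+t/n$.

Apply \eqref{cs} with $\delta_s=d^{-s}$ and $b=m+1$. We have $\sum_{s\ge b}d^{-s}\le2/\log t$ and $\sum_{k:\,m_k\ge1}2^{k/2}\lesssim\sqrt{\log t}$. Hence $\overline\Gamma(t)\lesssim1+m+\sqrt{t/n}$, and Theorem~\ref{thm:height} gives the matching upper bound.

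\end{document}
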